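# Polynomial-Time Stochastic Learning of Wide Gaussian Tree Tensor Networks of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study tree tensor networks (TTNs) with $n$ sites, independent Gaussian cores, and an unknown tree of depth $O(\log n)$. All physical and bond dimensions equal $\chi$, which is at least polylogarithmic in $n/\varepsilon$. We prove that, with probability $1-\varepsilon$, the tree and the tensor can be recovered from independent Gaussian inputs and their labels, the tensor to relative error $\varepsilon$. Sample size and running time are polynomial in $n$, $\chi$ and $1/\varepsilon$, with exponents independent of $\chi$. The method fits one core at a time by a stochastic Riemannian iteration that uses the logarithm of the labels. It needs no initial guess and tolerates multiplicative label noise.**

## 1 Introduction

Supervised learning with tensor networks fits a function

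$$f(x)=\langle\tau,\,x_1\otimes\cdots\otimes x_n\rangle$$

to randomly drawn examples. The tensor $\tau$ has exponentially many entries, but a TTN of bond dimension $\chi$ describes it by about $n\chi^3$ numbers. The basic question is whether learning costs only a polynomial in this parameter count.

Stochastic Riemannian optimizers for orthogonal TTNs were developed by Willner, Scharf, Uschmajew, Felser and Trenti [1]; see also [2]. The convergence theorem in [1] assumes geodesic convexity on a region containing a minimizer and all iterates. It does not say how to reach such a region. Some restriction on the target is needed: Furman et al. [3] show that TTNs contain targets that are hard for statistical query methods, although minimum-norm local minima are global for realizable targets.

The positive results known to us do not settle the question for typical targets. Restricted isometry bounds for random samples require as many samples as for the full tensor space [4]. Efficient methods choose their evaluation points [5] or measure copies of a quantum state [6, 7, 8]. In deep learning theory, guarantees for compositions of polynomials concern constant or doubly logarithmic depth [9, 10]. Logarithmic depth is reached in [11] for data generated by a random grammar.

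We give a global guarantee for Gaussian TTNs with Gaussian inputs. The cost is polynomial in both $n$ and $\chi$ when the depth is $O(\log n)$ and the common dimension $\chi$ is at least polylogarithmic. There are three obstacles.

- **Heavy tails.** Averaged over the network, $\mathbb Ef^4/(\mathbb Ef^2)^2=3(1+2/\chi)^{2n-3}$. We therefore use $\log|f|$, whose variance is polynomial.
- **Bias.** The logarithm destroys multilinearity, and the unknown part of the network then biases a direct fit of a core. We remove this bias by differentiating only along directions that leave the estimated output of the core unchanged.
- **Error propagation.** Inner cores receive learned, non-Gaussian features. Losing even a factor $\log\chi$ per layer would destroy the polynomial bound. We show that a layer loses only an absolute constant.

Several ingredients are borrowed. Layerwise construction of TTNs goes back to Stoudenmire [12], and horizontal updates with a polar retraction are as in [1]. Stein's identity and nonlinear label transformations are standard for index models [13, 14]. Lifting a derivative to the Gaussian inputs is the integration by parts of Malliavin calculus [15]. Partial transposes of random projectors were bounded by Montanaro [16].

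Section 2 states the result. Section 3 develops the update direction, and Section 4 gives the algorithms and proves the theorem. Section 5 compares with the squared loss, and Section 6 concludes. The appendices prove the propositions of Section 3.

## 2 Preliminaries

### 2.1 Tree tensor networks

Consider a tree with $n\ge4$ leaves, inner vertices of degree three, and diameter at most $\ell$. Then $n\le2^\ell$. A rooted binary TTN has this form if its output index is counted as a leaf. Every inner vertex carries a core in $\mathbb R^{\chi\times\chi\times\chi}$, and $\tau$ is their contraction.

Deleting an edge leaves two *branches* $t$ and $t^c$, which we identify with their sets of leaves. A branch is either a leaf or has a top core and two children $t_L,t_R$. We call $t$ *interior* if neither $t$ nor $t^c$ is a leaf.

Orthogonalizing a branch from its leaves upward gives matrices $B_t\in\mathbb R^{\chi\times\chi^2}$, scaled so that $B_tB_t^T=\chi I$, and features

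$$\phi_{\{i\}}=x_i,\qquad \phi_t=B_t(\phi_{t_L}\otimes\phi_{t_R}).$$

They are unique up to an orthogonal gauge matrix on each inner edge. For the three branches meeting at a vertex,

$$f=\langle\Theta,\phi_{s_1}\otimes\phi_{s_2}\otimes\phi_{s_3}\rangle \tag{1}$$

with a root tensor $\Theta$. Put

$$u_t=\phi_t/|\phi_t|,\qquad b_t=B_t(u_{t_L}\otimes u_{t_R}),\qquad b_{\{i\}}=x_i .$$

Then $u_t=b_t/|b_t|$ and $|\phi_t|=\prod_{s\subseteq t}|b_s|$, where $s$ ranges over branches.

When $t$ is fixed, we write $B=B_t$, $b=b_t$, $u=u_{t_L}$, $v=u_{t_R}$, $z=u\otimes v$ and $P=B^TB/\chi$. For $E\in\mathbb R^{\chi\times\chi^2}$ define

$$M_v^E=E(I\otimes v),\qquad N_u^E=E(u\otimes I),\qquad J_E=J_E(u,v)=[\,M_v^E,\ N_u^E\,].$$

We omit $E$ when $E=B$. Thus $J$ is the Jacobian of the core. Let $\Pi$ be the orthogonal projector onto $\ker J$. We call $E$ *horizontal* if $EB^T=0$. The partial transpose of a $\chi^2\times\chi^2$ matrix is $X^\Gamma_{ij,i'j'}=X_{ij',i'j}$.

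### 2.2 The learning problem

In a *Gaussian TTN*, the entries of the original cores are independent $\mathcal N(0,1/\chi)$ variables. The network is drawn once. A sample is a pair $(x,y)$ with independent $x_i\sim\mathcal N(0,I/\chi)$ and $y=\nu f(x)$. The noise $\nu$ is independent of everything else and satisfies $\mathbb E\nu=1$ and $\mathbb E\nu^2+\mathbb E\log^2|\nu|\le\sigma^2$. Noiseless labels have $\sigma=1$.

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds. Let $0<\varepsilon<1/2$ and $\Lambda=2^\ell\chi\sigma/\varepsilon$, and assume

$$\chi\ge C_0(\log\Lambda)^{C_0}.$$

Algorithm 2 is given $\ell,\sigma,\varepsilon$ and independent samples from a Gaussian TTN. It uses at most $\Lambda^{C_0}$ samples and operations. With probability at least $1-\varepsilon$ over the cores and samples, it returns the tree and an orthogonal TTN of bond dimension $\chi$ on it. The resulting tensor $\tau'$ and function $f'$ satisfy

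$$\|\tau'-\tau\|_F\le\varepsilon\|\tau\|_F,\qquad \mathbb P_x\big(|f'(x)-f(x)|>\varepsilon|f(x)|\big)\le\varepsilon .$$

We count real arithmetic operations and logarithms, and allow singular value decompositions at polynomial cost. For $\ell=O(\log n)$ the cost is polynomial in $n,\chi,\sigma,1/\varepsilon$.

### 2.3 Conventions

The letters $c,C$ denote positive absolute constants that do not depend on $C_0$, and $o(1)$ refers to $\chi\to\infty$. A quantity is *negligible* if it is at most $\exp(-\chi^c)$. For large $C_0$, it remains negligible after multiplication by $\Lambda^C$.

A statement holds *typically* if it fails only on a set of inputs of negligible probability. The symbols $\mathbb E$ and $L^2$ refer to the samples, with the cores fixed. The operator norm is $\|\cdot\|$, and $\sigma_\chi$ denotes the $\chi$-th singular value.

## 3 Tools

### 3.1 Properties of Gaussian TTNs

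For disjoint branches $s,s'$, let $T_{s,s'}$ be the symmetric, $\Gamma$-invariant matrix minimizing

$$\mathbb E\big(\log|y|-\log|\phi_s|-\log|\phi_{s'}|-z^TTz\big)^2,\qquad z=u_s\otimes u_{s'}. \tag{2}$$

Write $T^\circ$ for the traceless part of $T$. The next proposition, proved in Appendix A, contains everything we use about the network. In it, $\vartheta>0$ is a small absolute constant fixed in Appendix B.2. Only $C_\vartheta$ and the required size of $\chi$ depend on it.

**Proposition 2.** With probability at least $1-\varepsilon/2$, the following hold at all branches where they are defined.

**(P1)** We have $|B(a\otimes a')|\le4|a||a'|$ for all $a,a'$. Typically, $\big||b_t|-1\big|\le\chi^{-0.48}$ and $\sigma_\chi(J)\ge1/3$. The $L^2$ norms of $\log|y|$ and $\log|b_t|$ are at most $\Lambda^C$. In (1),

$$\mathbb P_x\big(|\langle\Theta,u_{s_1}\otimes u_{s_2}\otimes u_{s_3}\rangle|\le\Lambda^{-7}\|\Theta\|_F\big)\le\varepsilon/2 .$$

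**(P2)** We have $\tfrac12I\preceq\chi\,\mathbb Eu_tu_t^T\preceq2I$. For symmetric $A$,

$$\operatorname{Var}(u_t^TAu_t)\le C\chi^{-2}\|A\|_F^2,\qquad \mathbb E(u_t^TAu_t)^2\ge c\chi^{-2}\|A\|_F^2 .$$

For each fixed matrix $Z$, typically $|Zu_t|\le\chi^{-0.23}\|Z\|_F$.

**(P3)** If $P^\perp XP^\perp=0$, then $|\langle X,X^\Gamma\rangle|\le\frac1{10}\|X\|_F^2$. There are matrices $N_u^\sharp$, depending only on $u$, with $\|N_u^\sharp\|\le C_\vartheta$ and

$$\mathbb E|(I-N_uN_u^\sharp)Au|^2\le\vartheta\chi^{-1}\|A\|_F^2\qquad\text{for all }A.$$

**(P4)** For interior $t$, the function $\mathbb E[\log|y|\mid x_t]$ has negligible $L^2$ distance from $F(\phi_t)$, where

$$F(w)=\text{const}+\tfrac12\log(w^TKw)+h(w).$$

Here $K$ is symmetric with $\|K-I\|\le\chi^{-0.48}$. The function $h$ is smooth away from $0$ and homogeneous of degree zero. Both $h(u_t)$ and $\nabla h(u_t)$ have $L^2$ norm at most $C\chi^{-1.44}$.

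**(P5)** If $s,s'$ are the children of an interior branch, then $X_0=B^TKB$ satisfies, for some $\kappa\in\mathbb R$,

$$\|4T_{s,s'}-\kappa I-X_0-X_0^\Gamma\|_F\le\chi^{0.6},\qquad \|X_0^\Gamma\|\le\chi^{0.6}.$$

If $s\cup s'$ is neither a branch nor the set of all leaves, then $\|T_{s,s'}^\circ\|_F\le\chi^{1.1}$.

These properties are invariant under orthogonal gauge changes. We assume them in the rest of Sections 3 and 4 and in Appendix B.

### 3.2 Differentiating along fibres

Suppose we have estimates $B_s'$, with $B_s'B_s'^T=\chi I$, for all cores of an interior branch $t$. Primes denote quantities computed from these estimates.

The label depends on $x_t$ only through $\phi_t$. So if the estimates are exact, its derivative vanishes along every direction that preserves $\phi_t'$. We now construct such directions.

Given $\Delta\in\mathbb R^{\chi\times\chi^2}$, set

$$a=(a_{t_L},a_{t_R})=\Pi'J_\Delta(u',v')^Tb'.$$

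Propagate this vector to the leaves using pseudoinverses:

$$(a_{s_L},a_{s_R})=|b_s'|\,(J_s')^+a_s,\qquad \xi_i=|x_i|\,a_{\{i\}} .$$

Where all $J_s'$ have full rank, induction gives $\mathrm D\phi_s'[\xi]=|\phi_s'|a_s$ for $s\subsetneq t$. Hence $\mathrm D\phi_t'[\xi]=0$.

Let $\omega$ be the piecewise linear function equal to $1$ on $[1/4,8]$ and to $0$ outside $[1/8,16]$. Define the cutoff

$$\zeta_t=\prod_{s\subseteq t}\omega(|b_s'|)\,\omega(\sigma_\chi(J_s')),$$

omitting the second factor at leaves. Write $\operatorname{div}^*\xi=\chi\langle x,\xi\rangle-\operatorname{div}\xi$. Stein's identity states that $\mathbb E[\varphi\operatorname{div}^*\xi]=\mathbb E\,\mathrm D\varphi[\xi]$ for a compactly supported Lipschitz field $\xi$ and a function $\varphi$ that is smooth near its support.

The update direction $S(x,y)\in\mathbb R^{\chi\times\chi^2}$ is defined by

$$\langle S,\Delta\rangle=\chi^2\log|y|\;\operatorname{div}^*(\zeta_t\xi)(x)\qquad\text{for all }\Delta. \tag{3}$$

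It can be evaluated in polynomial time by automatic differentiation. If $\Delta=AB'$, then $a=\Pi'J'^TA^Tb'=0$. Hence $S$ is horizontal at $B'$ for every sample.

### 3.3 The mean update

Define a symmetric positive semidefinite operator $\mathcal H$ by

$$\langle\mathcal HE,\Delta\rangle=\chi^2\,\mathbb E\langle J_E^Tb,\ \Pi J_\Delta^Tb\rangle .$$

It annihilates all matrices $AB$, so it preserves the horizontal space. The next two results are proved in Appendix B.

**Proposition 3.** On the horizontal space, $cI\preceq\mathcal H\preceq CI$.

Let $E_s=B_s-B_s'$ and $E=E_t$. Let $d(s)$ be the number of steps from $s$ up to $t$. For a sufficiently large absolute constant $C_1$, put

$$\bar e=\sum_{s\subsetneq t}C_1^{d(s)}\|E_s\|_F ,$$

with $E_s=0$ at leaves.

**Proposition 4.** If $\|E\|_F\le\chi^{0.21}$ and $\bar e\le\chi^{-10}$, then $\mathbb E\|S\|_F^2\le\Lambda^C$ and

$$\|\mathbb ES-\mathcal HE\|_F\le o(1)\|E\|_F+C\bar e+\text{negligible}.$$

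## 4 Algorithms

Fix a small absolute step size $\alpha$ and a precision $\gamma=\Lambda^{-A_1}$. Use batches of $m=\lceil\Lambda^{A_2}\rceil$ fresh samples. The large absolute constants $A_1$, $A_2$ and $C_0$ are chosen in this order.

### 4.1 Refining a core

Let $\operatorname{qf}$ denote the polar factor.

> **Algorithm 1.** Given estimates of $t_L,t_R$ and an initial $B'$, repeat $\lceil A_2\log\Lambda\rceil$ times:
>
> 1. Average (3) over a batch to obtain $\hat S$.
> 2. Set $B'\leftarrow\sqrt\chi\,\operatorname{qf}(B'+\alpha\hat S)$.

Write $\operatorname{dist}(B',B)=\min_O\|B'-OB\|_F$, where $O$ ranges over orthogonal matrices.

**Corollary 5.** Suppose that $\bar e\le\chi^{-10}$, that initially $\operatorname{dist}(B',B)\le\chi^{0.21}$, and that every batch satisfies $\|\hat S-\mathbb ES\|_F\le\gamma$. Then Algorithm 1 ends with $\operatorname{dist}(B',B)\le C(\bar e+\gamma)$.

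*Proof.* Choose the gauge of $B$ that attains the distance. Then $B'B^T$ is symmetric, so $EB^T=\frac12EE^T$. The non-horizontal part of $E$ therefore has norm at most $\|E\|_F^2/(2\sqrt\chi)=o(1)\|E\|_F$. Propositions 3 and 4 give

$$\|E-\alpha\hat S\|_F\le(1-c)\|E\|_F+C(\bar e+\gamma).$$

Since $\hat S$ is horizontal at $B'$, all singular values of $B'+\alpha\hat S$ are at least $\sqrt\chi$. The retraction is thus the projection onto the convex set $\{X:\|X\|\le\sqrt\chi\}$. This set contains $B$, so retracting does not increase the distance to $B$. The iterates stay within distance $\chi^{0.21}$, and iterating the inequality proves the claim. ∎

### 4.2 Initializing a core

Given an estimate $T'$ of $T_{t_L,t_R}$, let $P_1$ project onto its $\chi$ leading eigenvectors. Solve the linear least-squares problem

$$\min\big\{\|4T'-\kappa'I-X-X^\Gamma\|_F:\ \kappa'\in\mathbb R,\ X=X^T,\ P_1^\perp XP_1^\perp=0\big\}. \tag{4}$$

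The rows of $B'$ are the $\chi$ leading eigenvectors of $X$, multiplied by $\sqrt\chi$.

**Proposition 6.** If $t$ is interior and $\|T'-T_{t_L,t_R}\|_F\le1$, then $\|T'^\circ\|_F\ge c\chi^{3/2}$ and $\operatorname{dist}(B',B)\le C\chi^{0.2}$.

*Proof.* The matrix $X_0$ has the same range as $P$, and its nonzero eigenvalues are $(1+o(1))\chi$. By (P3), $\|X_0+X_0^\Gamma\|_F\ge c\chi^{3/2}$. Its component along $I$ has norm $O(\chi)$. With (P5), this proves the first claim.

By (P5) and the Davis–Kahan theorem, $\|P_1-P\|\le C\chi^{-0.4}$. Hence $\|P_1^\perp X_0P_1^\perp\|_F\le C\chi^{0.7}$. The matrix $X_1=X_0-P_1^\perp X_0P_1^\perp$ is feasible in (4), with residual at most $C\chi^{0.7}$.

Every feasible $Z$ has rank at most $2\chi$ and satisfies $\|P^\perp ZP^\perp\|_F=o(1)\|Z\|_F$. So (P3) gives $\|(Z+Z^\Gamma)^\circ\|_F\ge\|Z\|_F$. Applying this to $Z=X-X_1$ yields $\|X-X_0\|_F\le C\chi^{0.7}$. By Davis–Kahan again, the leading projector of $X$ is within $C\chi^{-0.3}$ of $P$ in Frobenius norm. Multiplying by $\sqrt\chi$ proves the second claim. ∎

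### 4.3 Learning the network

> **Algorithm 2.** Start with the partition of the sites into singletons. While there are at least four parts:
>
> 1. For each pair of parts $s,s'$, solve (2) on a batch, with the estimated features and sample weights $\zeta_s\zeta_{s'}$.
> 2. Merge the pair with the largest $\|T'^\circ\|_F$.
> 3. Initialize its top core by (4) and refine it by Algorithm 1.
>
> When three parts remain, obtain $\Theta'$ by regressing $y/\prod_i|\phi_{s_i}'|$ on $u_{s_1}'\otimes u_{s_2}'\otimes u_{s_3}'$, with weights $\prod_i\zeta_{s_i}$.

*Proof of Theorem 1.* We show by induction that every part is a branch and that, in a suitable gauge, each learned core of height $j$ has error at most $C_2^j\gamma$. Here $C_2$ is absolute, so $C_2^j\gamma\le\Lambda^C\gamma$.

Assume this for the current partition. On the support of the weights, errors in normalized features and log-norms grow by a constant factor per layer. They are therefore at most $\Lambda^C\gamma$. By (P1), the weights typically equal one. By (P2), the population Gram matrices of the regressions have eigenvalues at least $c\chi^{-4}$.

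Chebyshev's inequality now shows that each $T'$ is within $\Lambda^C\gamma\le1$ of $T_{s,s'}$. It also gives the batch condition of Corollary 5. For large $A_2$, all sampling failures together have probability at most $\varepsilon/2$.

Contracting the parts gives a tree with at least four leaves, two of which share a neighbour. By (P5) and Proposition 6, step 2 selects such a pair. Its union $t$ is an interior branch, say of height $j$. There are at most $2^d$ sub-branches at distance $d$, each of height at most $j-d$. Proposition 6 and Corollary 5 therefore give

$$\|E_t\|_F\le C\gamma\Big(1+C_2^j\sum_{d\ge1}(2C_1/C_2)^d\Big)\le C_2^j\gamma$$

for large $C_2$. This completes the induction.

The same regression estimate gives $\|\Theta'-\Theta\|_F\le\Lambda^C\gamma\|\Theta\|_F$. All other cores are scaled isometries. Replacing them one at a time shows that $\|\tau'-\tau\|_F\le\Lambda^C\gamma\|\tau\|_F$. Also, typically

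$$|f'(x)-f(x)|\le\Lambda^C\gamma\,\|\Theta\|_F\prod_i|\phi_{s_i}| .$$

For large $A_1$, the last assertion of (P1) gives the relative prediction bound. The total cost is polynomial in $\Lambda$. ∎

## 5 Comparison with the Squared Loss

The population gradient of the squared loss depends on the target only through correlations $\mathbb E[y\varphi(x)]$. A standard second-moment argument shows that this information is insufficient at polynomial precision.

**Proposition 7.** Suppose an algorithm accesses a Gaussian TTN through $q$ adaptive queries $\varphi$ with $\|\varphi\|_{L^2}\le1$. Each returns $\mathbb E[y\varphi]/\|f\|_{L^2}$ with adversarial error at most $\delta$. Then the adversary can ensure that the output has absolute correlation at most $\delta$ with $f$, except with probability $(q+1)\delta^{-2}\chi^{-n}$.

*Proof.* The law of $\tau$ is invariant under a separate orthogonal transformation at each leaf. Hence $\tau/\|\tau\|_F$ has second moment $\chi^{-n}I$. A fixed query therefore exceeds $\delta$ in absolute value with probability at most $\delta^{-2}\chi^{-n}$. Apply this to the queries and the normalized output produced when every answer is zero. ∎

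The proposition concerns this oracle model. It does not cover every way of using minibatches.

## 6 Conclusion

Gaussian TTNs of logarithmic depth and at least polylogarithmic dimension can be learned from Gaussian examples in time polynomial in their size, even if the tree is unknown. The essential step is the direction (3). The unknown part of the network changes its mean only in proportion to the current estimation errors, up to a negligible term.

The result is asymptotic, and its constants are large. It does not establish convergence of the squared-loss optimizers in [1]. It also does not cover small physical dimension or correlated inputs, and it gives no polynomial bound for trees of linear depth.

## Appendix A. Proof of Proposition 2

We write *w.o.p.* for "except with negligible probability over the cores". There are fewer than $4n$ branches, so union bounds over branches, pairs of branches and orderings of children are harmless. If an event is negligible jointly over cores and inputs, Markov's inequality shows that w.o.p. it is negligible over the inputs.

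Bars denote quantities formed from the original Gaussian cores. For the core under consideration, $G=\sqrt\chi\,\bar B$ is a standard Gaussian matrix, and $\mathbb E_G$ averages over it.

### A.1 Gaussian estimates

We use standard concentration and singular value bounds [17], together with three further facts.

*Mehler's formula* [18]. Let $\Phi$ be a Hilbert-space-valued function in the $k$-th Wiener chaos. If the standard Gaussian vectors $g,g'$ have correlation $\rho$, then the mean of $\langle\Phi(g),\Phi(g')\rangle$ is $\rho^k$ times the mean of $\|\Phi(g)\|^2$.

*Hypercontractivity* [18]. The $L^p$ norm of such a $\Phi$ is at most $p^{k/2}$ times its $L^2$ norm for $p\ge2$. With $p=\chi^{0.01}$, w.o.p. $\|\Phi\|$ is at most $3\chi^{0.005k}$ times its root mean square.

*The iterated noncommutative Khintchine inequality* [19, 20]. Let $g^1,\dots,g^k$ be independent standard Gaussian vectors, and let $Y=\sum g^1_{i_1}\cdots g^k_{i_k}A_{i_1\dots i_k}$, with all dimensions at most $N$. A *flattening* is the matrix obtained by appending each $i_j$ to either the row or the column index of $A$. The expected norm of $Y$ is at most $C_k\log^{k/2}(2N)$ times the largest norm of a flattening.

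The Wick-ordered polynomial with the same coefficients, written with colons, equals $k^{k/2}$ times the conditional expectation of $Y$ given $k^{-1/2}\sum_jg^j$. It thus obeys the same bound. For $k\le4$, hypercontractivity in normed spaces [21] turns this into a bound w.o.p., with factor $\chi^{0.005}$. For fixed $Z$ we obtain

$$\|:\!GZG^T\!:\|\le\chi^{0.005}\big(\chi\|Z\|+\chi^{1/2}\|Z\|_F\big), \tag{A1}$$

$$\|:\!(G\otimes G)Z(G\otimes G)^T\!:\|\le\chi^{0.005}\big(\chi^2\|Z\|+\chi^{3/2}\|Z\|_F\big), \tag{A2}$$

$$\Big\|\sum_kG_k\otimes G_k^T\Big\|\le2\chi^{1.505}. \tag{A3}$$

Here $G_k$ are the slices of the core along any one index.

To check (A1) and (A2), note that a copy of $G$ contributes $\sqrt\chi$ to a flattening if it is appended on the side of its output index, and $1$ otherwise. If all copies contribute $\sqrt\chi$, the remaining factor is $\|Z\|$. Otherwise it is at most $\|Z\|_F$. In (A3), each copy contributes $\sqrt\chi$, the shared index contributes at most $\sqrt\chi$, and the mean has norm $\chi$.

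In particular, every matricization of a core satisfies $\|\bar B\bar B^T/\chi-I\|\le C\chi^{-0.495}$.

### A.2 Overlaps, the gauge, and (P1)

For independent inputs $x,\tilde x$, let $\rho_t=\langle\bar u_t(x),\bar u_t(\tilde x)\rangle$. A fresh Gaussian core preserves the inner product of two fixed unit vectors up to $\frac12\chi^{-0.495}$ w.o.p. Therefore

$$|\rho_t|\le2|\rho_{t_L}\rho_{t_R}|+\chi^{-0.495}.$$

By induction, $|\rho_t|\le2\chi^{-0.495}$ outside a jointly negligible event. If $x$ and $\tilde x$ instead share the inputs of one branch $s'\subsetneq t$, one child of $t$ is unaffected, and $|\rho_t|\le5\chi^{-0.495}$.

Let $k_0=2\lfloor\chi^c\rfloor$ with $c$ small, and put $\rho_z=\rho_{t_L}\rho_{t_R}$. Then w.o.p.

$$\mathbb E|\rho_t|^k\le2\chi^{-0.49k},\qquad \mathbb E|\rho_z|^k\le4\chi^{-0.98k}\qquad(k\le k_0). \tag{A4}$$

The second bound also holds if the two inputs share a branch properly contained in a child of $t$.

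Next we construct the orthogonal gauge. Set $W_t=I$ at leaves, and otherwise

$$V_t=\chi^{-1}\bar B(W_{t_L}\otimes W_{t_R})\bar B^T,\qquad W_t=\frac{\chi V_t}{\operatorname{tr}V_t},\qquad B=V_t^{-1/2}\bar B\,(W_{t_L}\otimes W_{t_R})^{1/2}.$$

Then $BB^T=\chi I$, and $\bar\phi_t$ is a constant multiple of $W_t^{1/2}\phi_t$. If $W_{t_L}$ and $W_{t_R}$ have norm at most $2$, then (A1) gives

$$\|V_t-I\|,\ \|W_t-I\|\le\chi^{-0.49}. \tag{A5}$$

So (A5) holds at all branches by induction.

By the Sudakov–Fernique inequality and concentration, the bilinear map $\bar B$ has norm at most $3+o(1)$. For fixed $\bar u,\bar v$, rotating them to the first basis vector shows that $\bar J$ contains a $\chi\times(2\chi-1)$ matrix with independent $\mathcal N(0,1/\chi)$ entries. Hence $\sigma_\chi(\bar J)\ge\sqrt2-1-o(1)$ w.o.p. With (A5), this proves the first two sentences of (P1).

For the rest, write

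$$f=\langle\bar\Theta,\bar u_{s_1}\otimes\bar u_{s_2}\otimes\bar u_{s_3}\rangle\prod_i\prod_{s\subseteq s_i}|\bar b_s|,$$

where $\bar\Theta$ is the Gaussian core at the vertex. Jointly over cores and inputs, each $\bar b_s$ is $\mathcal N(0,I/\chi)$ and the first factor is $\mathcal N(0,1/\chi)$. Thus the logarithms have polynomial second moments. By (A5), the last event in (P1) has joint probability at most $C\chi^{3/2}\Lambda^{-7}$. Markov's inequality completes (P1), with failure probability at most $\varepsilon/4$.

### A.3 Proof of (P2)

We prove the moment bounds for both $\bar u_t$ and $u_t$, by induction on the height.

Let $\Sigma=\mathbb E\bar z\bar z^T$ and $\mathcal C=\operatorname{Cov}(\bar z\otimes\bar z)$. The induction hypothesis gives $\|\Sigma\|\le4\chi^{-2}$. The vectors $\bar u\otimes\bar u$ and $\bar v\otimes\bar v$ are independent. Their covariances have norm $O(\chi^{-2})$, and their means have squared length $O(\chi^{-1})$. Hence $\|\mathcal C\|\le C\chi^{-3}$. By (A4), $\|\mathcal C\|_F\le C\chi^{-1.96}$.

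For $g=G\bar z$ and symmetric $A$, the product formula for Wick polynomials gives

$$\begin{aligned}\operatorname{Var}(g^TAg)={}&2(1-\mathbb E\rho_z^2)\|A\|_F^2+4\big\langle A^2,:\!G(\Sigma-\Sigma^2)G^T\!:\big\rangle\\&+\big\langle\operatorname{vec}A,:\!(G\otimes G)\mathcal C(G\otimes G)^T\!:\operatorname{vec}A\big\rangle .\end{aligned}$$

By (A1) and (A2), w.o.p. and simultaneously for all $A$,

$$\|\chi\mathbb E\bar b\bar b^T-I\|\le\chi^{-0.49},\qquad \operatorname{Var}(\bar b^TA\bar b)=(2+o(1))\chi^{-2}\|A\|_F^2. \tag{A6}$$

This also holds at leaves. The constants of the induction hypothesis enter only the $o(1)$ term, so they do not accumulate.

Both $\bar u_t$ and $u_t$ have the form $R\bar b/|R\bar b|$ with $\|R-I\|\le\chi^{-0.49}$. The denominator is typically $1+O(\chi^{-0.49})$. So (A6) gives the lower bound in (P2), as well as $\|\chi\mathbb Eu_tu_t^T-I\|\le C\chi^{-0.49}$.

For the variance bound, replace $A$ by $A-\mu I$, with $\mu$ chosen so that $\bar b^TR^T(A-\mu I)R\bar b$ has mean zero. This leaves $\operatorname{Var}(u_t^TAu_t)$ unchanged, and $|\mu|\le C\chi^{-1/2}\|A\|_F$. Now apply (A6).

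For a unit vector $a$ we have $\mathbb E\langle a,\bar u_t\rangle^{k_0}\le(\mathbb E\rho_t^{k_0})^{1/2}$. By (A4) and Minkowski's inequality, $|Z\bar u_t|$ has $L^{k_0}$ norm at most $2\chi^{-0.245}\|Z\|_F$. Markov's inequality and (A5) finish (P2).

We record two more estimates:

$$\|u_t^TW_tu_t-1\|_{L^2}\le C\chi^{-0.98},\qquad \mathbb E\rho_t^6\le C\chi^{-3}. \tag{A7}$$

In the first, the mean is $\operatorname{tr}\big((W_t-I)(\mathbb Eu_tu_t^T-I/\chi)\big)$, and (P2) bounds the variance.

The second is standard at leaves. Otherwise, $\mathbb E\rho_t^6\le2\chi^{-6}\|\mathbb Eg^{\otimes6}\|_F^2$ up to a negligible term. Expand $g^{\otimes6}$ into Wick powers tensored with identity matrices. The constant term has norm $O(\chi^{3/2})$. For $k=2,4,6$, the tensor $\mathbb E:\!g^{\otimes k}\!:$ has mean square norm at most $C\chi^k\mathbb E\rho_z^k$ over $G$. Its norm is thus at most $\chi^{0.1}$ w.o.p., and these terms contribute $O(\chi^{1.1})$.

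### A.4 Proof of (P3)

Let $\bar P$ project onto the row space of $\bar B$. If $\bar P^\perp X\bar P^\perp=0$, write $X=U^T\bar B+\bar B^TU'$ with $\|U\|_F,\|U'\|_F\le2\chi^{-1/2}\|X\|_F$.

Expanding $\langle X,X^\Gamma\rangle$ gives four terms. In each, the two copies of $\bar B$ share one index, and the other two factors share one index. For a fixed value of the latter, the term is a bilinear form with matrix $\sum_k\bar B_k\otimes\bar B_k^T$. By (A3) and Cauchy–Schwarz, $|\langle X,X^\Gamma\rangle|=o(1)\|X\|_F^2$. Since $\|P-\bar P\|=o(1)$, the same holds for $P$.

For the second claim, let $N=\bar N_{\bar u}$. For fixed $\bar u$ its entries are independent $\mathcal N(0,1/\chi)$ variables. For a constant $\lambda>0$, set

$$N^\sharp=N^T(NN^T+\lambda I)^{-1},\qquad \Phi(N)=I-NN^\sharp=\lambda(NN^T+\lambda I)^{-1}.$$

Since $\Phi^2\preceq\Phi$, it suffices to show that $\mathcal M=\chi\,\mathbb E[\Phi(\bar N_{\bar u})\otimes\bar u\bar u^T]$ has small norm.

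Put $\beta^2=\chi^{-1}\mathbb E_G\|\Phi\|_F^2$. The square Marchenko–Pastur law has no atom at zero. So $\limsup_\chi\beta\to0$ as $\lambda\to0$.

The chaos expansion of $\Phi$ has only even terms. By orthogonal equivariance, its part of degree at most two is

$$c_0I+c_1\big(NN^T-\chi^{-1}\|N\|_F^2I\big)+c_2\big(\|N\|_F^2-\chi\big)I .$$

Orthogonality gives $|c_0|,|c_1|\le C\beta$. The Gaussian Poincaré inequality for $\operatorname{tr}\Phi$ gives $|c_2|\le C_\lambda/\chi$. W.o.p., $\|N\|\le4$ and $\|N\|_F^2=(1+o(1))\chi$ uniformly in $\bar u$. So this part contributes at most $C\beta+o(1)$ to $\|\mathcal M\|$.

By Mehler's formula and (A7), the remaining part satisfies

$$\mathbb E_G\|\mathcal M_{\ge4}\|_F^2\le\chi^2\cdot\chi\beta^2\cdot\mathbb E\rho_{t_L}^6\le C\beta^2 .$$

Thus the median of $\|\mathcal M\|$ is at most $C\beta+o(1)$. As a function of $\bar B$, this norm is $C_\lambda$-Lipschitz. The same bound therefore holds w.o.p. Choose $\lambda$ so that it is at most $\vartheta/2$.

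Finally, $N_u=|W_{t_L}^{1/2}u|\,V_t^{-1/2}\bar N_{\bar u}W_{t_R}^{1/2}$. Transforming $N^\sharp$ by the inverse factors conjugates $\Phi$ by $V_t^{-1/2}$. By (A5), this changes the estimate by a factor $1+o(1)$.

### A.5 Proof of (P4)

In this subsection $G$ and $\bar z$ belong to the branch $t^c$. We only need that $t^c$ is not a leaf. Since $f=\langle\bar\phi_t,\bar\phi_{t^c}\rangle$,

$$\mathbb E[\log|y|\mid x_t]=\text{const}+\log|\bar\phi_t|+\mathbb E_{\bar z}\log|\bar u_t^TG\bar z| .$$

Expand $\log|r|=\sum_{k\text{ even}}a_kH_k(r)$ in orthonormal Hermite polynomials. The $a_k$ are square summable, and $a_2H_2(r)=(r^2-1)/2$. For unit $w$, put $h_k(w)=a_k\mathbb E_{\bar z}H_k(w^TG\bar z)$.

The matrix $(I-ww^T)G$ is independent of $w^TG$. With the spherical gradient, Mehler's formula therefore gives

$$\mathbb E_Gh_k(w)^2=a_k^2\,\mathbb E\rho_z^k,\qquad \mathbb E_G|\nabla h_k(w)|^2=k(\chi-1)a_k^2\,\mathbb E\rho_z^k .$$

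The law of $\bar u_t$ does not depend on $G$. So (A4) and hypercontractivity give, w.o.p. for all $2\le k\le k_0$,

$$\|h_k(\bar u_t)\|_{L^2}\le C\chi^{-0.485k},\qquad \|\nabla h_k(\bar u_t)\|_{L^2}\le C\sqrt{k\chi}\,\chi^{-0.485k}. \tag{A8}$$

The sum over $k>k_0$ has mean square at most $C\mathbb E\rho_z^{k_0}$. It is negligible in $L^2$ w.o.p.

Write $h_2=q/2$, where $q(w)=w^T(\bar K-I)w$ and $\bar K=\chi\mathbb E\bar b_{t^c}\bar b_{t^c}^T$. By (A6), $|q|,|\nabla q|\le C\chi^{-0.49}$. By (A8), $\|q(\bar u_t)\|_{L^2}\le C\chi^{-0.97}$. Define

$$\bar h=\tfrac12\big(q-\log(1+q)\big)+\sum_{4\le k\le k_0}h_k ,$$

extended homogeneously. Both $\bar h$ and its gradient have $L^2$ norm $O(\chi^{-1.44})$ at $\bar u_t$. Now (P4) holds with $K=V_t^{1/2}\bar KV_t^{1/2}$ and $h(w)=\bar h(V_t^{1/2}w)$.

### A.6 Proof of (P5)

Tensorizing (P2) shows that $\|T\|_F\le C\chi^2\|z^TTz\|_{L^2}$ for symmetric, $\Gamma$-invariant $T$. Let $\mathcal Q$ be the orthogonal projector in $L^2$ onto these functions. Its range contains the constants, and its kernel has $L^2$ norm at most $\chi^2$.

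*Children of an interior branch $t$.* Up to a negligible error, the fitted function is $\mathcal QF(b)$. Put $p=b^TKb-1$ and $\bar p=|\bar b|^2-1$. Typically,

$$F(b)=\text{const}+\tfrac12p-\tfrac14p^2+h(b)+O(\chi^{-1.44}).$$

The exceptional inputs contribute negligibly to the projection. This follows from the logarithmic moment in (P1), because unit vectors in the range of $\mathcal Q$ are bounded by $C\chi^2$.

We have $1+p=|\bar b|^2(1+q(\bar u_t))(u^TW_{t_L}u)(v^TW_{t_R}v)$. So (A7) gives $\|p-\bar p\|_{L^2}\le C\chi^{-0.97}$, and hence $\|p^2-\bar p^2\|_{L^2}\le C\chi^{-1.44}$.

Let $G$ now be the top core of $t$. Then $\bar p^2=2/\chi+4\bar p/\chi+H$, where $H$ lies in the fourth chaos and $\mathbb E_GH^2\le C\chi^{-2}$. The projector $\mathcal Q$ does not depend on $G$. By Mehler's formula and Cauchy–Schwarz,

$$\mathbb E_G\|\mathcal QH\|_{L^2}^2\le C\chi^{-2}\cdot\chi^2(\mathbb E\rho_z^8)^{1/2}\le C\chi^{-3.92}.$$

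So w.o.p. the fitted function is within $C\chi^{-1.44}$ of a constant plus $\frac12z^TX_0z$. This proves the first inequality of (P5).

Up to a permutation of columns and the factors in (A5), $X_0^\Gamma$ equals $\sum_{k,l}\bar K_{kl}\bar B_k\otimes\bar B_l^T$. Split $\bar K=I+(\bar K-I)$. The first part is bounded by (A3). The second has norm at most

$$\|\bar K-I\|\,\Big\|\sum_k\bar B_k\bar B_k^T\Big\|\le2\chi^{0.51}.$$

This proves the second inequality.

*Other pairs.* If $s\cup s'$ is neither a branch nor the set of all leaves, then $s'$ is properly contained in a child of $s^c$. Repeat the expansion of A.5 for $s$, conditionally on $x_{s'}$. By the shared-input version of (A4), the first bound in (A8) and the tail estimate hold in $L^2(x_s,x_{s'})$. With (A7), the function

$$\mathbb E[\log|y|\mid x_s,x_{s'}]-\log|\phi_s|-\log|\phi_{s'}|$$

is within $C\chi^{-0.97}$ of a function of $x_{s'}$. By symmetry, it is equally close to a function of $x_s$. These inputs are independent, so it is within $C\chi^{-0.97}$ of a constant. Hence $\|T^\circ_{s,s'}\|_F\le C\chi^{1.03}$. ∎

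## Appendix B. Analysis of the Update

### B.1 Backpropagated vectors

For a non-leaf branch $s\subseteq t$, let $Q_s$ be the product of the matrices $M_v$ or $N_u$ along the path from $s$ to $t$, with $Q_t=I$. Write $J_{E,s}=J_E(u_{s_L},u_{s_R})$.

**Lemma 8.** For all fixed matrices $A$ and $E$,

$$\mathbb E|J_{E,s}^TQ_s^TAb|^2\le C^{d(s)+1}\chi^{-2}\|A\|^2\|E\|_F^2 .$$

*Proof.* For $s=t$, the first block is $(M_v^E)^TAM_vu$. Average over $u$ and then over $v$, using $\|M_v\|\le4$ and (P2). The second block is symmetric.

Otherwise, suppose $s\subseteq t_L$. Write $Q_s=M_v\tilde Q$ and $Z=J_{E,s}^T\tilde Q^T$. The matrix $Z$ depends only on $x_{t_L}$, and $\mathbb E\|Z\|_F^2\le C^{d(s)}\|E\|_F^2/\chi$.

Given $x_{t_L}$, the vector $w=M_v^TAM_vu$ has mean $\tilde Au$, where $\tilde A=\mathbb EM_v^TAM_v$ and $\|\tilde A\|\le16\|A\|$. For a unit vector $e$ we have $\langle e,w\rangle=v^TN_e^TAN_uv$. By (P1) and (P2), its conditional variance is at most $C\|A\|^2/\chi$. Therefore

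$$\mathbb E|Zw|^2\le\mathbb E|Z\tilde Au|^2+C\chi^{-1}\|A\|^2\,\mathbb E\|Z\|_F^2 .$$

Typically $|Z\tilde Au|\le2|Z\tilde Ab_{t_L}|$, and the exceptional inputs contribute negligibly. Induction on $d(s)$ finishes the proof. ∎

### B.2 Proof of Proposition 3

Let $E$ be horizontal, and put

$$w=J_E^Tb=(w_1,w_2),\qquad w_1=(M_v^E)^TM_vu,\quad w_2=(N_u^E)^TN_uv .$$

Lemma 8 gives $\|w\|_{L^2}\le C\|E\|_F/\chi$, which is the upper bound. For the lower bound, we construct a field that correlates with $w$ and lies almost in $\ker J$.

Let $\psi_1$ be the residual of $w_1$ after orthogonal projection onto the functions $M_v^TR(u\otimes v)$ with $R\in\mathbb R^{\chi\times\chi^2}$. For the optimal $R$ we have $\psi_1=Z_vu$, where

$$(Z_v)_{ii'}=\sum_{j,j'}X_{ij,i'j'}v_jv_{j'},\qquad X=E^TB-B^TR .$$

Here $P^\perp XP^\perp=0$ and $P^\perp X=E^TB$. By (P2) and (P3),

$$\|\psi_1\|_{L^2}^2\ge\frac{\mathbb E\|Z_v\|_F^2}{2\chi}\ge\frac{c\|X+X^\Gamma\|_F^2}{\chi^3}\ge\frac{c\|X\|_F^2}{\chi^3}\ge\frac{c\|E\|_F^2}{\chi^2}. \tag{B1}$$

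The function $r=M_v\psi_1$ is linear in $u$ and orthogonal to all bilinear functions of $(u,v)$. So $\mathbb E_v[rv^T]$ is linear in $u$ and orthogonal to all linear functions of $u$. It therefore vanishes.

Put $\psi_2=-N_u^\sharp r$ and $\psi=(\psi_1,\psi_2)$. Since $w_2$ is linear in $v$ for fixed $u$, we obtain $\mathbb E\langle\psi_2,w_2\rangle=0$. Hence

$$\mathbb E\langle\psi,w\rangle=\|\psi_1\|_{L^2}^2,\qquad \|\psi\|_{L^2}\le C_\vartheta\|\psi_1\|_{L^2}.$$

Moreover, $J\psi=(I-N_uN_u^\sharp)M_vZ_vu$. Applying (P3) conditionally on $v$ gives $\|J\psi\|_{L^2}^2\le32\vartheta\|\psi_1\|_{L^2}^2$.

Split $\psi=\Pi\psi+J^+J\psi$. Typically $\|J^+\|\le3$. The exceptional inputs contribute negligibly, because $|\psi_1|\le\|X\|_F\le C\chi^{3/2}\|\psi_1\|_{L^2}$ everywhere. Cauchy–Schwarz now yields

$$\|\psi_1\|_{L^2}\le C_\vartheta\|\Pi w\|_{L^2}+\big(C\sqrt\vartheta+o(1)\big)\|E\|_F/\chi .$$

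Neither $C$ here nor $c$ in (B1) depends on $\vartheta$. Fixing $\vartheta$ small gives $\|\Pi w\|_{L^2}\ge c\|E\|_F/\chi$. ∎

### B.3 Proof of Proposition 4

Fix $\Delta$ with $\|\Delta\|_F=1$.

*Size of the update.* The estimated cores below the top have bilinear norm at most $5$. On the support of $\zeta_t$, each of their normalizations and pseudoinverses multiplies norms and derivatives by at most a constant. The top core costs one factor $\chi^C$. Hence $|\operatorname{div}^*(\zeta_t\xi)|\le\Lambda^C$, and (P1) gives $\mathbb E\|S\|_F^2\le\Lambda^C$.

*Feature errors.* Let $\Omega$ be the event on which the typical bounds of (P1) hold throughout $t$ and $\|M_v^E\|_F,\|N_u^E\|_F\le\chi^{-0.02}$. Its complement is negligible by (P2). For $s\subsetneq t$,

$$|b_s-b_s'|\le|E_s(u_{s_L}\otimes u_{s_R})|+5|u_{s_L}-u_{s_L}'|+5|u_{s_R}-u_{s_R}'| .$$

The first term is at most $\|E_s\|_F$ pointwise and at most $2\|E_s\|_F/\chi$ in $L^2$. On $\Omega$ we also have $|u_s-u_s'|\le4|b_s-b_s'|$. Put $e_s=\sum_{r\subseteq s}C^{d(r)-d(s)+1}\|E_r\|_F$. Induction gives

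$$|u_s-u_s'|+|b_s-b_s'|\le e_s\ \text{ on }\Omega,\quad\text{with }L^2(\Omega)\text{ norm at most }e_s/\chi. \tag{B2}$$

We choose $C_1$ so large that $\sum_{s\subsetneq t}C^{d(s)}e_s\le\bar e$ for all constants $C$ occurring below.

On $\Omega$ we now have $\|J'-J\|=o(1)$, so $\|\Pi'-\Pi\|=o(1)$ and $\zeta_t=1$. Also $b'=b-Ez+O(\chi\bar e)$. The first block of $J_\Delta^TEz$ is $(M_v^\Delta)^TM_v^Eu$. Averaging first over $u$ bounds its $L^2(\Omega)$ norm by $C\chi^{-1.02}$, and the second block is symmetric. With Lemma 8,

$$\|a-\Pi J_\Delta^Tb\|_{L^2(\Omega)}=o(1/\chi),\qquad \|a\|_{L^2(\Omega)}\le C/\chi. \tag{B3}$$

*Integration by parts.* In (3), multiply the field by the analogous cutoff formed from the true cores. This changes its divergence only outside $\Omega$, where it remains bounded by $\Lambda^C$. By (P4), we may then replace $\log|y|$ by $F(\phi_t)$, which is smooth near the support.

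Apply Stein's identity and discard the complement of $\Omega$ by Cauchy–Schwarz. This gives

$$\chi^{-2}\,\mathbb E\langle S,\Delta\rangle=\mathbb E\big[\mathbf 1_\Omega\langle\nabla F(b),J(\dot u_{t_L},\dot u_{t_R})\rangle\big]+\text{negligible}, \tag{B4}$$

where $\dot u_s=\mathrm D\phi_s[\xi]/|\phi_s|$.

*Velocity errors.* Put $\delta_s=\dot u_s-a_s$, which vanishes at leaves. Subtracting the true and estimated chain rules gives

$$\delta_s=\frac{J_s(\delta_{s_L},\delta_{s_R})+J_{E_s,s}(a_{s_L},a_{s_R})}{|b_s|}+\varrho_s. \tag{B5}$$

On $\Omega$, $|(a_{s_L},a_{s_R})|\le C^{d(s)}|a|$, and

$$|\varrho_s|\le C^{d(s)}|a|\big(|u_{s_L}-u_{s_L}'|+|u_{s_R}-u_{s_R}'|+|b_s-b_s'|\big).$$

Since $J'a=0$,

$$J(\dot u_{t_L},\dot u_{t_R})=J_E(u',v')a+J_B(u-u',v-v')a+J(\delta_{t_L},\delta_{t_R}). \tag{B6}$$

*Estimating the terms.* Write $\nabla F(b)=g+\nabla h(b)$ with $g=Kb/(b^TKb)$.

By (B2) and (B5), the vector (B6) has length at most $C(\|E\|_F+\bar e)|a|$ on $\Omega$. By (P4) and (B3), the contribution of $\nabla h$ to (B4) is at most $C\chi^{-2.44}(\|E\|_F+\bar e)$.

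It remains to pair $g$ with the three terms of (B6).

For the first, $K=I+o(1)$ and $b^TKb=1+o(1)$ on $\Omega$. Lemma 8 and (B2) show that $J_E(u',v')^Tg$ is within $o(1)\|E\|_F/\chi$ of $J_E^Tb$ in $L^2(\Omega)$. By (B3), this term contributes

$$\chi^{-2}\big(\langle\mathcal HE,\Delta\rangle+o(1)\|E\|_F\big).$$

The second contributes at most $C\bar e/\chi^2$, by (P1), (B2) and (B3).

For the third, unroll (B5). On $\Omega$, its pairing with $g$ is bounded by

$$\sum_{s\subsetneq t}C^{d(s)}\Big(|J_{E_s,s}^TQ_s^TKb|\,|a|+|\varrho_s|\Big),$$

where the sum runs over non-leaf branches. By Lemma 8, (B2) and (B3), the expectation of this sum over $\Omega$ is at most $C\bar e/\chi^2$.

Adding these estimates and taking the supremum over $\Delta$ proves the proposition. ∎
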